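\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\uX}{\underline{X}}
\newcommand{\oPi}{\overline{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{L\'{e}vy }

\title[Precautionary Alarms with a Lead Time]{Precautionary Alarms with a Lead Time in L\'evy Models: When Are Threshold Strategies Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent A bank must begin to raise capital early enough to finish before its capital requirement is violated. We study the alarm problem of Egami and Yamazaki when the net worth is any \lev process other than a negative subordinator and the alarm must precede the violation by an independent lead time. We give a necessary and sufficient condition for threshold strategies to achieve the minimal cost, possibly in the limit, for every weighting of late against early alarms. For a non-decreasing opportunity cost we verify the condition, and identify the threshold and the value, in two cases. In the first, the jumps are arbitrary and the lead time has a concave distribution function; this contains the original problem. In the second, the process is spectrally negative with a non-increasing \lev density and the distribution function is log-concave; this contains all constant lead times. We also prove converses. Concavity is necessary to cover all processes, log-concavity is necessary to cover all drifts, and the conditions on the jumps are necessary to cover all drifts, discount rates and constant lead times. The last two statements hold for each fixed positive diffusion coefficient.
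\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Credit risk management; \lev processes; Lead times; Optimal stopping; Hazard rate order\\
Mathematics Subject Classification (2020): Primary: 60G40; Secondary: 60G51, 60E15}

\section{Introduction}\label{sec:intro}

Raising capital takes time. A bank that wants to stay above a regulatory floor has to start a share issue or an asset sale well before its net worth reaches the floor, and it cannot know when that will be. Starting too soon is also costly. Egami and Yamazaki \cite{EY} formulated this dilemma as an optimal stopping problem. They showed that threshold strategies solve it for spectrally negative \lev processes with an atomless \lev measure, and for the double exponential jump diffusion with a constant opportunity cost. In their objective function an alarm counts as successful however shortly it precedes the violation.

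In this paper we allow jumps in both directions and require the alarm to precede the violation by a \emph{lead time}. With a lead time, threshold strategies need no longer be optimal. We determine exactly which lead times preserve their optimality for all \lev processes, and exactly which \lev measures preserve it for all constant lead times, the other parameters being arbitrary and the opportunity cost non-decreasing.

\subsection{Problem}
The net worth is a \lev process $X$, started at $x>0$ under $\p^x$, with
\[
\log\E^0[e^{i\xi X_1}]=ic\xi-\tfrac12\sigma^2\xi^2+\int_\R\big(e^{i\xi z}-1-i\xi z1_{\{|z|<1\}}\big)\nu({\rm d}z).
\]
Losses are described by the measure $\Pi(B):=\nu(-B)$ on $(0,\infty)$ and its tail $\oPi(y):=\Pi[y,\infty)$. Let
\[
\tau_a:=\inf\{t\ge0:X_t\le a\},\qquad \theta:=\tau_0 .
\]
The violation occurs at $\theta$. An alarm is an element of $\cS$, the set of stopping times $\tau\le\theta$ of the augmented filtration $(\mathcal F_t)$ of $X$.

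The lead time $D$ takes values in $[0,\infty)$, is independent of $X$, and has distribution function $F$. An alarm is late if it does not come before the \emph{deadline}
\[
T:=(\theta-D)^+,
\]
which in general is not a stopping time. Given a discount rate $q\ge0$ and an opportunity cost $h$, the \emph{violation risk} and the \emph{regret} are
\[
R_x(\tau):=\E^x\big[e^{-qT}1_{\{T\le\tau\}}\big],\qquad
H_x(\tau):=\E^x\Big[\int_{\tau\wedge T}^Te^{-qt}h(X_t)\diff t\Big].
\]
Terms discounted from an infinite time are zero. For a weight $\gamma>0$ the problem is
\begin{equation}\label{problem}
V(x,\gamma):=\inf_{\tau\in\cS}U_x(\tau,\gamma),\qquad U_x(\tau,\gamma):=R_x(\tau)+\gamma H_x(\tau).
\end{equation}
For $D=0$ this is the problem of \cite{EY}. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $X$ is not a negative subordinator, that is, its paths are not a.s.\ non-increasing. If $q=0$, then $X_t\to-\infty$ a.s.
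\item[(A2)] $h:(0,\infty)\to[0,\infty)$ is Borel, $h(y)>0$ for all large $y$, and $\E^x[\int_0^\theta e^{-qt}h(X_t)\diff t]<\infty$ for all $x>0$.
\end{itemize}

We say that the \emph{threshold property} holds if for every $\gamma>0$ there are levels $a_n>0$, not depending on $x$, such that
\begin{equation}\label{TP}
U_x(\tau_{a_n},\gamma)\longrightarrow V(x,\gamma)\quad\text{for all }x>0 .
\end{equation}
A sequence is allowed because, as in \cite{EY}, the infimum may only be approached as the level tends to zero. Our results are as follows.
\begin{enumerate}
\item The threshold property holds if and only if a ratio of added risk to saved regret is monotone. In that case we obtain the optimal level and the value function (Theorem \ref{thm:criterion}). Nothing beyond (A1)--(A2) is assumed.
\item If $h$ is non-decreasing and $F$ is concave on $[0,\infty)$, the threshold property holds for every $X$ (Theorem \ref{thm:concave}). No other $F$ has this property (Proposition \ref{prop:concave}).
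\item If $h$ is non-decreasing, $F$ is log-concave, $X$ has no positive jumps and $\Pi$ has a non-increasing density, the threshold property holds (Theorem \ref{thm:sn}). For fixed $\nu$ and $\sigma>0$, the condition on $F$ is necessary if the drift is arbitrary. The conditions on $\nu$ are necessary if the drift, the discount rate and a constant lead time are arbitrary (Proposition \ref{prop:sn}).
\end{enumerate}
The optimality results of \cite{EY}, Propositions 3.1 and 4.1 there, are instances of (2) with $D=0$.

\subsection{Literature review}
For spectrally negative processes, Egami and Yamazaki \cite{EY2} extended the method of \cite{EY} to other rewards. Egami and Koike \cite{EK} recently gave optimality conditions and a constructive procedure for piecewise smooth rewards, when the process is spectrally negative and has either bounded variation or a Gaussian part. For jumps in both directions, threshold strategies are usually verified by representing the reward through a monotone function of the running extremum; see Surya \cite{Su}, Christensen et al.\ \cite{CST} and Long and Zhang \cite{LZ}. Lin and Yao \cite{LY} treat monotone log-concave rewards. With a lead time, the cost of stopping involves finite-time ruin probabilities, and the main difficulty is to decide whether any such monotone structure is present.

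Several of our tools come from this literature. The proof of Proposition \ref{prop:verify} is the level-crossing argument of Bank and El Karoui \cite{BEK} and Bank and F\"ollmer \cite{BF}. Averaging a monotone running reward over a Wiener--Hopf factor appears in Boyarchenko and Levendorski\u{\i} \cite{BL}; see also Kaspi and Mandelbaum \cite{KM}. Once the risk is written as a running cost, the sufficiency part of (2) is an application of that idea. The ratio in (1) is a continuous-time relative of the marginal productivity index of Ni\~no-Mora \cite{NM,NM2}, who links monotone indices to threshold policies for discrete-time bandits. His verification theorem assumes an integral identity similar to \eqref{index} below. Here the identity is derived, and the index may be discontinuous.

Delayed decisions were studied by {\O}ksendal \cite{Ok}, and in diffusion models by Peura and Keppo \cite{PK} and Bayraktar and Egami \cite{BE}. Das and Kratz \cite{DK} design deterministic alarm times from finite-time ruin probabilities. To our knowledge, the characterizations in (2) and (3) are new.

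The proof of (3) rests on the fact that the violation time increases with the initial capital in the hazard rate order. For diffusions this follows from the total positivity of Karlin and McGregor \cite{KMc}. With jumps we start from a lattice argument of the kind used for hazard rate monotone Markov chains by Kijima \cite{Ki}. The way this order is applied to weighted expectations goes back to Cap\'era\`a \cite{Ca}.

\subsection{Outline}
Section \ref{sec:model} gives the general criterion. Section \ref{sec:general} treats arbitrary jumps and Section \ref{sec:sn} the spectrally negative case. Section \ref{sec:examples} contains examples. The longer proofs are collected in the appendix.

\section{Mathematical Model}\label{sec:model}

We first remove the deadline from the two costs, and then characterize the threshold property.

\subsection{Preliminaries}
Let $\uX_t:=\inf_{s\le t}X_s$. We use three standard facts; see Bertoin \cite{Be}, Chapters I and VI.

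First, by quasi-left-continuity, $\tau_b\uparrow\tau_a$ a.s.\ as $b\downarrow a$. Hence, for each $a\geq 0$, almost surely
\begin{equation}\label{qlc}
\{t:t<\tau_a\}=\{t:\uX_t>a\}.
\end{equation}
Second, let $\mathbf e_q$ be an independent exponential time of rate $q$, with $\mathbf e_0=\infty$, and let $M$ have the law of $\sup_{t<\mathbf e_q}X_t$ under $\p^0$. For $q>0$, the Wiener--Hopf factorization says that $X_{\mathbf e_q}-\uX_{\mathbf e_q}$ is independent of $\uX_{\mathbf e_q}$ and has the law of $M$. (The compound Poisson case follows by adding a vanishing drift.) Third, if $X_t\to-\infty$, then $\sup_tX_t<\infty$ a.s.\ and $\E^x\theta<\infty$.

By (A1), $M$ is finite and its law has unbounded support. For a Borel function $v\ge0$ on $(0,\infty)$ we write
\[
\widehat v(a):=\E[v(a+M)],\qquad a>0.
\]

\begin{lemma}\label{lem:WH}
For Borel functions $v,w\ge0$ and $x>0$,
\begin{equation}\label{WH}
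\E^x\Big[\int_0^\theta e^{-qt}w(\uX_t)v(X_t)\diff t\Big]=\E^x\Big[\int_0^\theta e^{-qt}w(\uX_t)\widehat v(\uX_t)\diff t\Big].
\end{equation}
Moreover, $u_t(x):=\p^x\{\theta>t\}>0$ for all $x>0$ and $t\ge0$.
\end{lemma}

\begin{proof}
For $q>0$, bounded $w$ and bounded continuous $\varphi$, the factorization and \eqref{qlc} give
\[
\E^x\Big[\int_0^\theta e^{-qt}w(\uX_t)\varphi(X_t-\uX_t)\diff t\Big]=\E[\varphi(M)]\,\E^x\Big[\int_0^\theta e^{-qt}w(\uX_t)\diff t\Big].
\]
If $X_t\to-\infty$, this extends to $q=0$ by dominated convergence. Thus the discounted occupation measure of $(\uX,X-\uX)$ before $\theta$ is a product measure, and \eqref{WH} follows.

The factorization at rate $1$ also gives $\p^0\{\uX_{\mathbf e_1}>-x,\ X_{\mathbf e_1}-\uX_{\mathbf e_1}>x\}>0$. So $p:=\p^0\{\uX_s>-x,\ X_s>0\}>0$ for some $s>0$, and $u_{ns}(x)\ge p^n$ for all $n$.
\end{proof}

\subsection{Reduction to optimal stopping}
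Put
\[
u(y):=\p^y\{\theta>D\},\qquad g(y):=h(y)u(y),\qquad y>0.
\]
The function $u$ is positive and non-decreasing. Since $\p^x\{T>t\,|\,\mathcal F_t\}=1_{\{t<\theta\}}u(X_t)$,
\begin{equation}\label{H}
H_x(\tau)=\E^x\Big[\int_\tau^\theta e^{-qt}g(X_t)\diff t\Big],\qquad\tau\in\cS.
\end{equation}
In particular $H_x(\tau_a)\to0$ as $a\downarrow0$. Note also that $R_x(0)=\p^x\{\theta\le D\}$.

For $0<a<x$, waiting until $\tau_a$ instead of stopping at once adds the risk $\rho$ and saves the regret $\eta$, where
\begin{align*}
\rho(a,x)&:=R_x(\tau_a)-R_x(0)=\E^x\big[e^{-qT}1_{\{0<T\le\tau_a\}}\big],\\
\eta(a,x)&:=H_x(0)-H_x(\tau_a)=\E^x\Big[\int_0^{\tau_a\wedge T}e^{-qt}h(X_t)\diff t\Big]=\E^x\Big[\int_0^{\tau_a}e^{-qt}g(X_t)\diff t\Big].
\end{align*}
Both are set to zero for $x\le a$. By the strong Markov property, for every stopping time $\tau\le\tau_a$,
\begin{equation}\label{markov}
R_x(\tau_a)-R_x(\tau)=\E^x[e^{-q\tau}\rho(a,X_\tau)],\qquad H_x(\tau)-H_x(\tau_a)=\E^x[e^{-q\tau}\eta(a,X_\tau)].
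\end{equation}
By (A2) we have $\widehat g>0$, so \eqref{WH} shows that $0<\eta(a,x)<\infty$ for $0<a<x$. We can therefore define
\[
r(a,x):=\rho(a,x)/\eta(a,x),\qquad0<a<x.
\]

\subsection{Obtaining the optimal strategy via an index}
We call a non-increasing function $\Gamma:(0,\infty)\to[0,\infty)$ an \emph{index} if
\begin{equation}\label{index}
\rho(a,x)=\E^x\Big[\int_0^{\tau_a}e^{-qt}\Gamma(\uX_t)g(X_t)\diff t\Big],\qquad0<a<x.
\end{equation}
Every index satisfies
\begin{equation}\label{sandwich}
\Gamma(x)\le r(a,x)\le\Gamma(a),\qquad0<a<x.
\end{equation}

\begin{proposition}\label{prop:verify}
Let $\Gamma$ be an index, let $\gamma>0$, and put $A^*:=\sup\{a>0:\Gamma(a)\ge\gamma\}$, with $\sup\varnothing=0$. Then for all $x>0$,
\begin{equation}\label{value}
V(x,\gamma)=\p^x\{\theta\le D\}+\E^x\Big[\int_0^\theta e^{-qt}\big(\gamma\wedge\Gamma(\uX_t)\big)g(X_t)\diff t\Big].
\end{equation}
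If $A^*>0$, then $\tau^*:=\inf\{t\ge0:X_t\le0\text{ or }\Gamma(X_t)\ge\gamma\}$ is optimal. If $A^*=0$, then $U_x(\tau_a,\gamma)\to V(x,\gamma)$ as $a\downarrow0$. In either case \eqref{TP} holds.
\end{proposition}

\begin{proof}
Let $\phi(x)$ denote the right-hand side of \eqref{value}. By \eqref{H} and \eqref{index}, for every $a>0$,
\begin{multline}\label{excess}
U_x(\tau_a,\gamma)-\phi(x)=\E^x\Big[\int_0^{\tau_a}e^{-qt}\big(\Gamma(\uX_t)-\gamma\big)^+g(X_t)\diff t\Big]\\
+\E^x\Big[\int_{\tau_a}^\theta e^{-qt}\big(\gamma-\Gamma(\uX_t)\big)^+g(X_t)\diff t\Big].
\end{multline}
If $\tau\le\tau_a$, then \eqref{markov}, \eqref{index} and the strong Markov property give
\[
U_x(\tau_a,\gamma)-U_x(\tau,\gamma)=\E^x\Big[\int_\tau^{\tau_a}e^{-qt}\Big(\Gamma\big(\inf_{\tau\le s\le t}X_s\big)-\gamma\Big)g(X_t)\diff t\Big].
\]
Because $\Gamma$ is non-increasing, this is at most the first expectation in \eqref{excess}. Hence $U_x(\tau,\gamma)\ge\phi(x)$. For arbitrary $\tau\in\cS$ we have $R_x(\tau)\ge R_x(\tau\wedge\tau_a)$ and $H_x(\tau)\ge H_x(\tau\wedge\tau_a)-H_x(\tau_a)$. Thus $U_x(\tau,\gamma)\ge\phi(x)-\gamma H_x(\tau_a)$, and letting $a\downarrow0$ gives $V\ge\phi$.

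For the reverse inequality, consider the set $I:=\{\Gamma\ge\gamma\}$. If $I$ is empty, \eqref{excess} is at most $\gamma H_x(\tau_a)$, which tends to zero with $a$. If $I=(0,A^*]$, then $\tau^*=\tau_{A^*}$, and \eqref{excess} vanishes at $a=A^*$ by \eqref{qlc}. If $I=(0,A^*)$ with $0<A^*\le\infty$, then \eqref{excess} tends to zero as $a\uparrow A^*$, by dominated convergence. In this last case $\tau_a\downarrow\tau^*$, so that $1_{\{T\le\tau_a\}}\to1_{\{T\le\tau^*\}}$ and $U_x(\tau_a,\gamma)\to U_x(\tau^*,\gamma)$.
\end{proof}

The next theorem shows that this method succeeds whenever the threshold property holds. Its condition (b) involves no derivatives and is preserved under limits, which is what we shall need in both directions. The proof is in the appendix.

\begin{theorem}\label{thm:criterion}
Under {\rm(A1)--(A2)}, and for any $F$, the following are equivalent.
\begin{itemize}
\item[(a)] The threshold property holds.
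\item[(b)] $r(a,x)\ge r(a',x')$ whenever $0<a<x\le a'<x'$.
\item[(c)] An index exists.
\end{itemize}
In this case $\Gamma(x):=\lim_{a\uparrow x}r(a,x)$ exists and is an index, and Proposition \ref{prop:verify} solves \eqref{problem}.
\end{theorem}

\subsection{Extension to the variational problem}
The problem of minimizing the regret under a bound on the risk is mentioned, but not solved, in \cite{EY}. We allow the alarm to be chosen from $\cS$ at random, independently of $(X,D)$. Let $\tau_a^-:=\inf\{t\ge0:X_t<a\}$.

\begin{corollary}
Suppose that the threshold property holds and $R_x(0)<\alpha<\lim_{a\downarrow0}R_x(\tau_a)$. Let $A:=\inf\{a>0:R_x(\tau_a)\le\alpha\}$. Then some mixture of $\tau_A$ and $\tau_A^-$ has risk $\alpha$, and it minimizes the regret among all randomized alarms with risk at most $\alpha$.
\end{corollary}

\begin{proof}
We have $0<A\le x$. By \eqref{qlc} and \eqref{index}, $a\mapsto R_x(\tau_a)$ is right-continuous. Its left limit at $A$ is
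\[
R_x(\tau_A^-)=R_x(0)+\E^x\Big[\int_0^\theta e^{-qt}1_{\{\uX_t\ge A\}}\Gamma(\uX_t)g(X_t)\diff t\Big].
\]
So $R_x(\tau_A)\le\alpha\le R_x(\tau_A^-)$, the mixture exists, and $\gamma:=\Gamma(A)>0$. Taking $a=A$ and $a\uparrow A$ in \eqref{excess} shows that both times are optimal for this $\gamma$. Any alarm with risk at most $\alpha$ has regret at least $(V(x,\gamma)-\alpha)/\gamma$, and the mixture attains this bound.
\end{proof}

\section{General L\'evy Case}\label{sec:general}

In this section the jumps of $X$ are unrestricted.

\subsection{Rewriting the problem in terms of the Wiener--Hopf factor}
Suppose that
\begin{equation}\label{ac}
F(t)=F(0)+\int_0^tf(s)\diff s,\qquad t\ge0,
\end{equation}
for a Borel function $f\geq0$. Put $f(\infty):=0$ and
\[
k(y):=F(0)\oPi(y)+\E^y[f(\theta)],\qquad y>0.
\]

\begin{lemma}[violation risk]\label{lem:risk}
Under \eqref{ac}, $\rho(a,x)=\E^x[\int_0^{\tau_a}e^{-qt}k(X_t)\diff t]$ for $0<a<x$.
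\end{lemma}

\begin{proof}
On $\{D=0\}$ we have $T=\theta>0$. Since $X_{t-}\ge a$ for $0<t\le\tau_a$, the equality $\theta=\tau_a<\infty$ requires a jump. By the compensation formula,
\[
\E^x[e^{-q\theta}1_{\{\theta\le\tau_a\}}]=\E^x\Big[\sum_{0<t\le\tau_a}e^{-qt}1_{\{\Delta X_t\le-X_{t-}\}}\Big]=\E^x\Big[\int_0^{\tau_a}e^{-qt}\oPi(X_t)\diff t\Big].
\]
Given $X$, the deadline has density $f(\theta-t)$ at $t\in(0,\theta)$. So the event $\{D>0\}$ contributes $\E^x[\int_0^{\tau_a}e^{-qt}f(\theta-t)\diff t]$, and the Markov property at $t$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:Lambda}
Assume \eqref{ac}, suppose that $\widehat k$ and $\widehat g$ are finite, and let $\Lambda:=\widehat k/\widehat g$. If $\Lambda$ is non-increasing, it is an index. If $\Lambda$ is left-continuous, the threshold property holds if and only if $\Lambda$ is non-increasing.
\end{proposition}

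\begin{proof}
By Lemma \ref{lem:risk}, \eqref{qlc} and two applications of \eqref{WH},
\[
\rho(a,x)=\E^x\Big[\int_0^{\tau_a}e^{-qt}\Lambda(\uX_t)\widehat g(\uX_t)\diff t\Big]=\E^x\Big[\int_0^{\tau_a}e^{-qt}\Lambda(\uX_t)g(X_t)\diff t\Big].
\]
This proves the first claim. It also shows that $r(a,x)$ is an average of $\Lambda$ over $(a,x]$. If $\Lambda$ is left-continuous, then $r(a,x)\to\Lambda(x)$ as $a\uparrow x$, and Theorem \ref{thm:criterion} gives the second claim.
\end{proof}

If $h$ is non-decreasing, then so is $\widehat g$, and it is finite because \eqref{WH} gives
\begin{equation}\label{finite}
\widehat g(a)\,\E^x\Big[\int_0^{\tau_a}e^{-qt}\diff t\Big]\le\eta(a,x),\qquad0<a<x.
\end{equation}

\subsection{Optimal strategy when $F$ is concave}
The function $F$ is concave on $[0,\infty)$ exactly when \eqref{ac} holds with a non-increasing $f$. Zero and exponential lead times are examples.

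\begin{theorem}\label{thm:concave}
Assume {\rm(A1)--(A2)}. Let $h$ be non-decreasing and let $F$ be concave on $[0,\infty)$, with $f$ chosen non-increasing. Then the threshold property holds, and
\[
\Lambda(a)=\frac{\E[k(a+M)]}{\E[h(a+M)u(a+M)]}
\]
is an index. The optimal level is $A^*=\sup\{a>0:\Lambda(a)\ge\gamma\}$, in the sense of Proposition \ref{prop:verify}, and
\[
V(x,\gamma)=\p^x\{\theta\le D\}+\E^x\Big[\int_0^\theta e^{-qt}\min\big\{\widehat k(\uX_t),\gamma\widehat g(\uX_t)\big\}\diff t\Big].
\]
\end{theorem}

\begin{proof}
For given increments of $X$, the time $\theta$ is non-decreasing in the starting point. Hence $k$ and $\widehat k$ are non-increasing. By Lemma \ref{lem:risk} and \eqref{WH}, $\widehat k(x)\E^x[\int_0^{\tau_a}e^{-qt}\diff t]\le\rho(a,x)\le1$, so $\widehat k$ is finite. As $\widehat g$ is positive, finite and non-decreasing, $\Lambda$ is non-increasing. Now apply Propositions \ref{prop:Lambda} and \ref{prop:verify}, and rewrite \eqref{value} by \eqref{WH}.
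\end{proof}

The class of lead times in this theorem cannot be enlarged. The proof is in the appendix.

\begin{proposition}\label{prop:concave}
Fix $q>0$, $h\equiv1$ and any $F$. Suppose that the threshold property holds for every spectrally negative $X$ with $\sigma>0$ and finite \lev measure. Then $F$ is concave on $[0,\infty)$.
\end{proposition}

\section{Spectrally Negative Case}\label{sec:sn}

A constant lead time $d>0$ is not covered by Theorem \ref{thm:concave}. Formally, $k(y)$ is then the density of $\theta$ at $d$ under $\p^y$, which is not monotone in $y$ even for Brownian motion. We shall show that monotonicity is restored after dividing by the survival probability, provided that
\begin{equation}\label{SN}
\nu(0,\infty)=0\quad\text{and}\quad\Pi\text{ has a non-increasing density on }(0,\infty).
\end{equation}
Here $\Pi=0$ and $\sigma=0$ are each allowed. Let $\zeta_q$ be the largest root of $\log\E^0[e^{\beta X_1}]=q$. Under (A1) and \eqref{SN} it is positive, and $M$ is exponential with rate $\zeta_q$; see Bertoin \cite{Be}, Chapter VII.

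\subsection{Conditioning on survival}
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:cond}
Assume \eqref{SN}. For $t\ge0$ and every non-decreasing $w\ge0$, the function $x\mapsto\E^x[w(X_t)\,|\,\theta>t]$ is non-decreasing on $(0,\infty)$.
\end{lemma}

For $s\le t$, the Markov property gives $u_t(x)/u_s(x)=\E^x[u_{t-s}(X_s)\,|\,\theta>s]$. Therefore
\begin{equation}\label{hr}
x\mapsto u_t(x)/u_s(x)\quad\text{is non-decreasing whenever }s\le t.
\end{equation}
This says that $\theta$ increases with the initial capital in the hazard rate order.

\subsection{Verification of optimality}
We call $F$ \emph{log-concave} if $\log F:\R\to[-\infty,0]$ is concave. This holds for constant lead times and for all lead times with a log-concave density.

To obtain a density, we replace $D$ by $D+\eps Z$, where $\eps>0$ and $Z$ is independent and uniform on $[0,1]$. A superscript $\eps$ marks the corresponding quantities. The distribution function and its left derivative are
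\[
F^\eps(t)=\frac1\eps\int_{t-\eps}^tF(s)\diff s,\qquad f^\eps(t)=\frac1\eps\p\{D<t\le D+\eps\}.
\]
With $F^\eps(\infty)=1$, we have
\[
k^\eps(y)=\eps^{-1}\p^y\{D<\theta\le D+\eps\},\qquad u^\eps(y)=\E^y[F^\eps(\theta)].
\]

\begin{lemma}\label{lem:ratio}
If \eqref{SN} holds and $F$ is log-concave, then $k^\eps/u^\eps$ is non-increasing.
\end{lemma}

\begin{proof}
A convolution of log-concave functions is log-concave (Pr\'ekopa \cite{Pr}), so $F^\eps$ is log-concave. Let $d:=\inf\{t:F(t)>0\}$. Both $f^\eps$ and $F^\eps$ vanish on $(-\infty,d]$. On $(d,\infty)$ the ratio $f^\eps/F^\eps$ is non-increasing and left-continuous, and it tends to zero at infinity. For $z>0$, the set where it is at least $z$ is therefore $(d,t_z]$ for some $t_z\in[d,\infty)$. It follows that $f^\eps(t)=\int_0^\infty F^\eps(t)1_{\{t\le t_z\}}\diff z$ for all $t\in(0,\infty]$. Hence
\[
\frac{k^\eps(y)}{u^\eps(y)}=\int_0^\infty\frac{\alpha_{t_z}(y)}{\alpha_{t_z}(y)+\beta_{t_z}(y)}\diff z,
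\]
where
\begin{align*}
\alpha_t(y)&:=\frac{\E^y[F^\eps(\theta)1_{\{\theta\le t\}}]}{u_t(y)}=\int_0^t\Big(\frac{u_s(y)}{u_t(y)}-1\Big)f^\eps(s)\diff s\ \ge0,\\
\beta_t(y)&:=\frac{\E^y[F^\eps(\theta)1_{\{\theta>t\}}]}{u_t(y)}=\int_0^\infty\frac{u_{s\vee t}(y)}{u_t(y)}f^\eps(s)\diff s\ >0.
\end{align*}
By \eqref{hr}, $\alpha_t$ is non-increasing and $\beta_t$ is non-decreasing in $y$.
\end{proof}

\begin{theorem}\label{thm:sn}
Assume {\rm(A1)--(A2)} and \eqref{SN}. Let $h$ be non-decreasing and let $F$ be log-concave. Then the threshold property holds, an index $\Gamma$ exists, and Proposition \ref{prop:verify} solves \eqref{problem}. At every continuity point $a$ of $\Gamma$,
\begin{equation}\label{Gamma_sn}
\Gamma(a)=\lim_{\eps\downarrow0}\frac{\int_a^\infty e^{-\zeta_qy}\,\p^y\{D<\theta\le D+\eps\}\diff y}{\eps\int_a^\infty e^{-\zeta_qy}\,h(y)\,\p^y\{\theta>D\}\diff y}.
\end{equation}
Since $\Gamma$ is monotone, these values determine $A^*$.
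\end{theorem}

\begin{proof}
By Lemma \ref{lem:ratio} and the monotonicity of $h$, we have $k^\eps(y)g^\eps(y')\ge k^\eps(y')g^\eps(y)$ for $y<y'$. Multiply by $e^{-\zeta_q(y+y')}$ and integrate over $a<y<a'<y'$. The integrals are finite because of \eqref{finite} and $k^\eps\le1/\eps$. We find that
\[
\Lambda^\eps(a)=\frac{\int_a^\infty e^{-\zeta_qy}k^\eps(y)\diff y}{\int_a^\infty e^{-\zeta_qy}g^\eps(y)\diff y}\ge\Lambda^\eps(a'),\qquad a<a'.
\]
By Proposition \ref{prop:Lambda}, $\Lambda^\eps$ is an index for the lead time $D+\eps Z$. Hence $r^\eps$ satisfies condition (b) of Theorem \ref{thm:criterion}.

As $\eps\downarrow0$ we have $T^\eps\uparrow T$. Since the convergence is from below, $1_{\{0<T^\eps\le\tau_a\}}\to1_{\{0<T\le\tau_a\}}$ on every path. By dominated convergence $r^\eps\to r$ pointwise. So $r$ satisfies (b), and Theorem \ref{thm:criterion} applies.

Finally, \eqref{sandwich} gives $r^\eps(a,a+\delta)\le\Lambda^\eps(a)\le r^\eps(a-\delta,a)$ for $0<\delta<a$. By \eqref{sandwich} again, all limit points of $\Lambda^\eps(a)$ lie in $[\Gamma(a+\delta),\Gamma(a-\delta)]$. Letting $\delta\downarrow0$ and using $g^\eps\uparrow g$, we obtain \eqref{Gamma_sn}.
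\end{proof}

\subsection{Necessity of the assumptions}
Theorem \ref{thm:sn} has three structural assumptions on $F$ and $\nu$. The next result, proved in the appendix, shows that each of them is necessary for a statement that holds uniformly in the other parameters.

\begin{proposition}\label{prop:sn}
Fix $\sigma>0$, an arbitrary \lev measure $\nu$, and $h\equiv1$.
\begin{enumerate}
\item Fix also $q>0$ and $F$. If the threshold property holds for every drift $c\in\R$, then $F$ is log-concave.
\item The threshold property holds for every $c\in\R$, every $q>0$ and every constant lead time if and only if $\nu$ satisfies \eqref{SN}.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{No lead time}
For $D=0$ and non-decreasing $h$, Theorem \ref{thm:concave} gives
\[
A^*=\sup\big\{a>0:\E[\oPi(a+M)-\gamma h(a+M)]\ge0\big\}.
\]
If $X$ is spectrally negative, the expectation equals
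\[
\int_{(a,\infty)}\big(1-e^{-\zeta_q(z-a)}\big)\Pi({\rm d}z)-\gamma\zeta_q\int_0^\infty e^{-\zeta_qy}h(a+y)\diff y .
\]
This is $\zeta_q\Phi(a)$ in the notation of \cite{EY}. We recover their level, with atoms of $\Pi$ and discontinuities of $h$ now allowed.

Suppose instead that $\oPi(y)=\lambda e^{-\beta y}$, with arbitrary upward jumps. This includes the double exponential model. For $h\equiv1$ we get $A^*=\beta^{-1}\log^+(\lambda\E[e^{-\beta M}]/\gamma)$. For the decreasing cost $h(y)=e^{-\alpha y}$, the function $\Lambda(a)$ is a positive multiple of $e^{(\alpha-\beta)a}$. By Proposition \ref{prop:Lambda}, the threshold property then holds exactly when $\alpha\le\beta$.

\subsection{Exponential lead time}
Let $h\equiv1$ and let $D$ be exponential with rate $\beta$. Then $k=\beta(1-u)$. Let $M'$ be independent of $M$, with the law of $-\uX_{\mathbf e_\beta}$ under $\p^0$. Since $1-\widehat u(a)=\p\{M'-M\ge a\}$, the optimal level is a quantile:
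\[
A^*=\sup\Big\{a>0:\p\{M'-M\ge a\}\ge\frac{\gamma}{\beta+\gamma}\Big\}.
\]

\subsection{Constant lead time}
Let $D=d>0$ and assume \eqref{SN}. This covers the tempered stable and variance gamma examples of \cite{EY}. For $h\equiv1$, the right-hand side of \eqref{Gamma_sn} is the hazard rate of $\theta$ at time $d$ for a bank with initial capital $a+M$. The optimal level is where this hazard rate crosses $\gamma$.

In contrast, take any double exponential jump diffusion that has upward jumps. By Proposition \ref{prop:sn}, the threshold property fails for some choice of the drift, the discount rate and $d$.

Under \eqref{SN} and for non-decreasing $h$, one can also treat an implementation delay, where the objective function of \cite{EY} is evaluated at $(\tau+d)\wedge\theta$. By the Markov property, this objective equals $e^{-qd}U_x(\tau,\gamma)$ plus a term free of $\tau$, with $h$ replaced by $\widetilde h(y):=\E^y[h(X_d)\,|\,\theta>d]$. By Lemma \ref{lem:cond}, $\widetilde h$ is non-decreasing. The non-decreasing function $u_d\widetilde h$ inherits the integrability in (A2) from $h$, so it is finite, and $\widetilde h\le\widetilde h(1)+u_d\widetilde h/u_d(1)$. Thus $\widetilde h$ satisfies (A2), and Theorem \ref{thm:sn} applies.

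\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:criterion}}
Proposition \ref{prop:verify} shows that (c) implies (a).

\smallskip
\noindent\underline{(a) implies (b)}. For $y\in\R$ and $\gamma\ge0$, let
\[
G(y,\gamma):=\sup_{b>0}\{\gamma\eta(b,y)-\rho(b,y)\}.
\]
This function is convex in $\gamma$, and $0\le G(y,\gamma)\le\gamma H_y(0)$, where $H_y(0):=0$ for $y\le0$. For $y>0$ the expression in braces is $U_y(0,\gamma)-U_y(\tau_b,\gamma)$. So for $\gamma>0$ the levels in \eqref{TP} satisfy
\begin{equation}\label{Glimit}
G(y,\gamma)=\lim_n\{\gamma\eta(a_n,y)-\rho(a_n,y)\},\qquad y\in\R.
\end{equation}
In particular $G(\cdot,\gamma)$ is Borel.

Fix $0<a'<x'$, and write $Pw:=\E^{x'}[e^{-q\tau_{a'}}w(X_{\tau_{a'}})]$. Let $G_1(\gamma):=G(x',\gamma)$ and $G_2(\gamma):=PG(\cdot,\gamma)$. Both functions are convex and lie between $0$ and $\gamma H_{x'}(0)$. We claim that $G_2\le G_1$.

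Given $\gamma>0$, pass to a monotone subsequence of $(a_n)$. Then $e(y):=\lim_n\eta(a_n,y)$ exists for every $y$. By \eqref{Glimit},
\[
G(y,s)\ge G(y,\gamma)+(s-\gamma)e(y),\qquad s\ge0.
\]
Thus $e(x')$ is a subgradient of $G_1$ at $\gamma$, and $Pe$ is a subgradient of $G_2$ at $\gamma$. Moreover $P\eta(a_n,\cdot)\le\eta(a_n,x')$. Indeed, the left side is zero if $a_n\ge a'$, and otherwise it equals $H_{x'}(\tau_{a'})-H_{x'}(\tau_{a_n})$ by \eqref{markov}. Hence $Pe\le e(x')$. So $G_2'\le G_1'$ almost everywhere, and integration from zero proves the claim.

Now let $0<a<x\le a'$ and take $\gamma>r(a,x)$. Then $G(x,\gamma)>0$, so \eqref{Glimit} forces $a_n<x\le a'$ for large $n$. For such $n$, \eqref{markov} gives
\[
(\gamma\eta-\rho)(a_n,x')=(\gamma\eta-\rho)(a',x')+P(\gamma\eta-\rho)(a_n,\cdot)\le(\gamma\eta-\rho)(a',x')+G_2(\gamma).
\]
Letting $n\to\infty$, we get $(\gamma\eta-\rho)(a',x')\ge G_1(\gamma)-G_2(\gamma)\ge0$, that is, $r(a',x')\le\gamma$. Letting $\gamma\downarrow r(a,x)$ proves (b).

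\smallskip
\noindent\underline{(b) implies (c)}. Let $0<a<b<x$. By (b), $\rho(a,y)\ge r(b,x)\eta(a,y)$ for all $y\le b$. Using \eqref{markov} at $\tau_b$,
\[
\rho(a,x)=\rho(b,x)+\E^x[e^{-q\tau_b}\rho(a,X_{\tau_b})]\ge r(b,x)\eta(a,x).
\]
So $r(\cdot,x)$ is non-increasing, and $\Gamma(x):=\lim_{a\uparrow x}r(a,x)$ exists. Together with (b), this gives \eqref{sandwich}. In particular $\Gamma$ is finite and non-increasing.

For a partition $a=b_0<\dots<b_n=x$, \eqref{markov} and the strong Markov property give
\begin{equation}\label{partition}
\rho(a,x)=\sum_{j=1}^n\E^x\big[e^{-q\tau_{b_j}}\rho(b_{j-1},X_{\tau_{b_j}})\big]=\E^x\Big[\int_0^{\tau_a}e^{-qt}Q_t\,g(X_t)\diff t\Big],
\end{equation}
where $Q_t:=r(b_{j-1},X_{\tau_{b_j}})$ for $\tau_{b_j}\le t<\tau_{b_{j-1}}$. For such $t$, by \eqref{qlc} and \eqref{sandwich},
\[
b_{j-1}<\uX_t\le X_{\tau_{b_j}}\le b_j\qquad\text{and}\qquad\Gamma(b_j)\le Q_t\le\Gamma(b_{j-1}).
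\]
Take nested partitions whose mesh tends to zero and whose union contains the countably many discontinuities of $\Gamma$ in $(a,x]$. If $\Gamma$ is continuous at $\uX_t$, the bounds above give $Q_t\to\Gamma(\uX_t)$. Otherwise $\uX_t$ is eventually a partition point. Then $\uX_t=X_{\tau_{b_j}}=b_j$, and $Q_t=r(b_{j-1},\uX_t)\to\Gamma(\uX_t)$ by the definition of $\Gamma$. Since $Q_t\le\Gamma(a)$, dominated convergence in \eqref{partition} yields \eqref{index}. \qed

\subsection{Proof of Proposition \ref{prop:concave}}
All the converses use the following observation.

\begin{lemma}\label{lem:density}
Let $\mu$ and $\ell$ be locally finite measures on an open interval, and let $\ell$ have a positive Lebesgue density. Suppose that
\[
\mu(a,x]/\ell(a,x]\ge\mu(x,y]/\ell(x,y]
\]
for all $a<x<y$ outside a countable set. Then $\mu$ has a non-increasing density with respect to $\ell$.
\end{lemma}

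\begin{proof}
By right-continuity the inequality holds for all $a<x<y$. It says that the distribution function of $\mu$ is a concave function of that of $\ell$.
\end{proof}

Let $B$ be a standard Brownian motion, and let $N$ be an independent Poisson process of rate $\lambda$ with jump times $J_1<J_2<\cdots$. Let $0<a<x$ be continuity points of $F$, and consider
\[
X_t=L+x-t+B_t/L-LN_t .
\]
As $L\to\infty$, almost surely
\[
\tau_{L+a}\to\tau':=(x-a)\wedge J_1,\qquad\theta\to\theta':=(x\vee J_1)\wedge J_2 .
\]
The only atom of $\theta'$ is $x$, and the only atom of $\theta'-\tau'$ is $a$. So $D$ a.s.\ differs from both variables, and bounded convergence gives
\begin{align*}
\rho(L+a,L+x)&\to\rho_\lambda:=\E\big[e^{-q(\theta'-D)}1_{\{0<\theta'-D\le\tau'\}}\big],\\
\eta(L+a,L+x)&\to\eta_\lambda:=\E\Big[\int_0^{\tau'\wedge(\theta'-D)^+}e^{-qt}\diff t\Big]>0.
\end{align*}

Now let $\lambda\downarrow0$. Then $\eta_\lambda\to\int_a^xe^{-q(x-y)}\diff y$. We have $\theta'=x\vee J_1$ outside the event $\{J_2<x\}$, whose probability is $O(\lambda^2)$. Since $J_1$ has density $\lambda e^{-\lambda t}$, monotone convergence gives
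\[
\frac{\rho_\lambda}{\lambda}\to\E\Big[\int_0^\infty e^{-q((x\vee t)-D)}1_{\{0<(x\vee t)-D\le(x-a)\wedge t\}}\diff t\Big].
\]
For $t<x$, the indicator requires $a\le D<x$ and $t\ge x-D$, which leaves a range of $t$ of length $D$. For $t>x$, put $y=x-t+D$; the conditions become $a\le y<x$ and $D>y$. The limit is therefore
\[
\int_{(a,x]}e^{-q(x-y)}\big\{yF({\rm d}y)+(1-F(y))\diff y\big\}.
\]

Condition (b) of Theorem \ref{thm:criterion} holds for all $L$ and $\lambda$, and it passes to these limits. Apply Lemma \ref{lem:density} with $\ell({\rm d}y)=e^{qy}\diff y$. It shows that $yF({\rm d}y)+(1-F(y))\diff y$ has a non-increasing Lebesgue density $\kappa$ on $(0,\infty)$. So $F$ has the density $f(y)=(\kappa(y)-1+F(y))/y$ there, and $f$ is locally of bounded variation. Differentiating $\kappa=yf+1-F$ gives $y\diff f={\rm d}\kappa\le0$. Hence $f$ is non-increasing. \qed

\subsection{Proof of Lemma \ref{lem:cond}}
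\underline{Random walks}. Consider a walk on $\mathbb Z$ with step $-j$ of probability $p_j$. Assume that $p_j=0$ for $j<-1$, that $p_0>0$, and that $p_0\ge p_1\ge p_2\ge\cdots$. When it is killed on leaving $\{1,2,\dots\}$, its transition operator is
\[
Kv(i)=\sum_{l\ge1}p_{i-l}v(l),\qquad i\ge1.
\]
Let $v$ be positive, bounded and non-decreasing. Extending $v$ by zero shows that $Kv$ has the same three properties.

The probability weights $p_{i-l}v(l)/Kv(i)$, $l\ge1$, give the set $\{1,\dots,m\}$ the mass
\[
\frac{\sum_{l=1}^mp_{i-l}v(l)}{Kv(i)}.
\]
For $i<m$ this equals one, since upward steps have size one. For $i\ge m$ the numerator is non-increasing and the denominator is non-decreasing in $i$. So these laws increase stochastically with $i$. In other words, $K(vw)/Kv$ is non-decreasing for every bounded non-decreasing $w$. By induction, applying this to the pair $K^n1$ and $K^nw/K^n1$, the ratio $K^nw/K^n1$ is non-decreasing for every $n$.

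\smallskip
\noindent\underline{Lattice processes}. Let a compound Poisson process on $\delta\mathbb Z$ jump by $-j\delta$ at rate $\lambda_j$, for $j\in\{-1,1,2,\dots\}$, where $\lambda_1\ge\lambda_2\ge\cdots$. Its generator $\mathcal L$, with killing on leaving $(0,\infty)$, is a bounded operator. For large $n$ the operator $K=I+t\mathcal L/n$ has the form above, and $(I+t\mathcal L/n)^n\to e^{t\mathcal L}$ in norm. So the lemma holds for this process, for bounded $w$ and starting points on the lattice.

\smallskip
\noindent\underline{Passage to the limit}. For $0<\delta<1$, put $z_\delta:=\delta\lfloor z/\delta\rfloor$ and $c_\delta:=c+\int_{(0,1)}z_\delta\,\Pi({\rm d}z)$. Let $X^\delta$ be the compound Poisson process obtained by superposing
\begin{itemize}
\item jumps $-j\delta$ at rate $\Pi[j\delta,(j+1)\delta)$, for $j\ge1$;
\item jumps $\pm\delta$, each at rate $\sigma^2/(2\delta^2)$;
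\item jumps $\operatorname{sign}(c_\delta)\delta$ at rate $|c_\delta|/\delta$.
\end{itemize}
By \eqref{SN}, it is of the type just treated. For fixed $\xi$,
\[
\log\E^0[e^{i\xi X^\delta_1}]=ic\xi+\sigma^2\frac{\cos(\xi\delta)-1}{\delta^2}+\int\big(e^{-i\xi z_\delta}-1+i\xi z_\delta1_{\{z<1\}}\big)\Pi({\rm d}z)+O(\delta|c_\delta|).
\]
Since $\delta z_\delta\le z^2$, dominated convergence gives $\delta c_\delta\to0$. Hence $X^\delta_1\to X_1$ in law. For \lev processes this implies that suitable copies converge uniformly on bounded time intervals in probability (Kallenberg \cite{Ka}, Theorem 15.17). Thus $(X^\delta_t,\uX^\delta_t)\to(X_t,\uX_t)$ in law.

Let $w$ be bounded, continuous and non-decreasing on $\R$. By \eqref{qlc},
\[
\E^x[w(X_t)\,|\,\theta>t]=\frac{\E^0[w(x+X_t)1_{\{x+\uX_t>0\}}]}{\p^0\{x+\uX_t>0\}},
\]
and the denominator is positive by Lemma \ref{lem:WH}. If $x$ is not an atom of $-\uX_t$, this ratio is the limit of the corresponding ratios for $X^\delta$ started at $\delta\lceil x/\delta\rceil$. It is therefore non-decreasing outside a countable set. It is also left-continuous in $x$, so it is non-decreasing everywhere. The conditional laws of $X_t$ are thus stochastically ordered, which gives the claim for every non-decreasing $w\ge0$. \qed

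\subsection{Proof of Proposition \ref{prop:sn}}
Let $Y$ be the \lev process with triplet $(0,\sigma,\nu)$ started at zero.

\smallskip
\noindent\underline{Proof of (1)}. Let $d:=\inf\{t:F(t)>0\}$, and let $d<a<x$ be continuity points of $F$. Take $X_t=mx-mt+Y_t$ and let $m\to\infty$. Then $X_t/m\to x-t$ locally uniformly, so $\theta\to x$ and $\tau_{ma}\to x-a$ a.s. By bounded convergence,
\[
r(ma,mx)\to\frac{\E[e^{-q(x-D)}1_{\{a<D\le x\}}]}{\int_0^{x-a}e^{-qt}F(x-t)\diff t}=\frac{\int_{(a,x]}e^{qs}F({\rm d}s)}{\int_a^xe^{qs}F(s)\diff s}.
\]
By Theorem \ref{thm:criterion} and Lemma \ref{lem:density}, $F({\rm d}s)$ has a non-increasing density with respect to $F(s)\diff s$ on $(d,\infty)$. So $\log F$ is concave on $(d,\infty)$, and by right-continuity on $\R$.

\smallskip
In (2), sufficiency follows from Theorem \ref{thm:sn}. For necessity we need a version of the familiar principle that a large displacement in a short time is caused by a single jump. Write $\|\cdot\|$ for the supremum norm on $[0,t_0]$.

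\begin{lemma}\label{lem:onejump}
Let $\Psi$ be a bounded measurable functional of c\`adl\`ag paths on $[0,t_0]$ that vanishes on $\{\|w\|\le\kappa\}$ for some $\kappa>0$. Suppose that $\Psi$ is $\|\cdot\|$-continuous at $z1_{[t,t_0]}$ for ${\rm d}t\,\nu({\rm d}z)$-almost every $(t,z)$. Then
\[
\lim_{\eps\downarrow0}\frac1\eps\E[\Psi(Y_{\eps\,\cdot})]=\int_0^{t_0}\!\!\int_\R\Psi(z1_{[t,t_0]})\,\nu({\rm d}z)\diff t.
\]
\end{lemma}

\begin{proof}
Write $Y=Y'+Y''$, where $Y''$ is the sum of the jumps of modulus greater than $\kappa/4$. These occur at a finite rate $\beta$. The process $Y'$ is independent of $Y''$ and has finite variance, so $p_\eps:=\p\{\|Y'_{\eps\,\cdot}\|>\kappa/4\}=O(\eps)$ by Doob's inequality. When $|Y'|$ first exceeds $\kappa/4$, it is at most $\kappa/2$. The strong Markov property then gives $\p\{\|Y'_{\eps\,\cdot}\|>\kappa\}\le p_\eps^2$.

Hence the paths on which $Y''$ has no jump by time $\eps t_0$ contribute $O(\eps^2)$, and so do those with two or more jumps. Those with exactly one jump contribute
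\[
\eps e^{-\beta\eps t_0}\int_0^{t_0}\!\!\int_{|z|>\kappa/4}\E\big[\Psi(z1_{[t,t_0]}+Y'_{\eps\,\cdot})\big]\nu({\rm d}z)\diff t.
\]
Since $\|Y'_{\eps\,\cdot}\|\to0$ a.s., bounded convergence completes the proof.
\end{proof}

\noindent\underline{Proof of necessity in (2)}. For $\eps,b>0$, take the drift $-1/\eps$, the discount rate $1/\eps$ and the lead time $\eps b$. Measuring time in units of $\eps$ turns this model into
\begin{equation}\label{scaled}
X_t=X_0-t+Y_{\eps t},\qquad q=1,\qquad D=b,
\end{equation}
and multiplies $r$ by a constant. So condition (b) of Theorem \ref{thm:criterion} holds for \eqref{scaled}, for all $\eps$ and $b$. We work with \eqref{scaled} and let $\eps\downarrow0$.

\smallskip
\emph{There are no upward jumps.} Suppose that $\nu(2b,\infty)>0$ for some $b>0$. Starting from $b/2$, the event $\{T>0\}$ requires $Y_{\eps b}>b/2$. Applying Lemma \ref{lem:onejump} to a continuous majorant of the indicator of the latter event, we get $\rho(b/4,b/2)=O(\eps)$.

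Next, let $Y^+$ be the sum of the jumps of $Y$ that are larger than $2b$. Consider the event
\[
\{Y^+_{\eps b/8}>0\}\cap\Big\{\sup_{t\le2b}|Y_{\eps t}-Y^+_{\eps t}|<b/8\Big\}.
\]
Its probability is asymptotic to $\eps b\,\nu(2b,\infty)/8$. On it, the process started at $b/2$ stays above $b/4$ until time $2b$, so $\tau_{b/4}\wedge T\ge b$. Hence $\liminf_{\eps\downarrow0}\eta(b/4,b/2)/\eps>0$, and
\[
\limsup_{\eps\downarrow0}r(b/4,b/2)<\infty.
\]

Now start from $b+\delta$, where $0<\delta\le b/2$. Then $T\to\delta$ and $\tau_{b-\delta}\to2\delta$ a.s., so
\[
r(b-\delta,b+\delta)\to\frac{e^{-\delta}}{1-e^{-\delta}}.
\]
For small $\delta$ this contradicts (b). Therefore $\nu(0,\infty)=0$.

\smallskip
\emph{The density is non-increasing.} Fix $b>0$, and let $0<a<x$ be points that are not atoms of $\Pi$. Put $t_0:=b+x+1$. For a path $w$ on $[0,t_0]$, compute $\theta$, $T=(\theta-b)^+$ and $\tau:=\tau_{b+a}$ from the path $s\mapsto b+x-s+w(s)$. Let
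\[
\Psi(w):=e^{-T}1_{\{0<T\le\tau\}}
\]
if $\theta\le t_0$, and let $\Psi(w):=0$ otherwise. Then
\[
\big|\rho(b+a,b+x)-\E[\Psi(Y_{\eps\,\cdot})]\big|\le\p\{Y_{\eps t_0}>1\}=o(\eps),
\]
by Lemma \ref{lem:onejump} and $\nu(0,\infty)=0$. If $\|w\|\le a/3$, then $T\ge x-a/3>x-2a/3\ge\tau$, so $\Psi(w)=0$.

Let $w=-z1_{[t,t_0]}$ with $z>0$. If $t\ge b+x$, then $T=x>\tau$ and $\Psi(w)=0$. If $t<b+x$, then
\[
\theta=t\vee(b+x-z),\qquad\tau=(x-a)\wedge\big(t\vee(x-a-z)\big).
\]
There are two cases.
\begin{itemize}
\item If $z\ge b+x-t$, then $\theta=t$. In this case $0<T\le\tau$ exactly when $b<t\le b+x-a$.
\item If $z<b+x-t$, then $\theta=b+x-z$. In this case $0<T\le\tau$ exactly when $a\le z<x$ and $t\ge x-z$. For each such $z$, the admissible $t$ form an interval of length $b$.
\end{itemize}
The path $b+x-s+w(s)$ decreases at least at unit speed, so $\theta$ and $\tau$ are $\|\cdot\|$-continuous at $w$. Hence $\Psi$ is continuous at $w$ unless $\theta=b$ or $\theta-b=\tau$. These exceptions require $z\in\{a,x\}$ or $t\in\{b,\ b+x-a,\ x-z\}$, which is a null set. Lemma \ref{lem:onejump} now gives
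\[
\frac{\rho(b+a,b+x)}{\eps}\to\int_{(a,x]}e^{-(x-y)}\big\{\oPi(y)\diff y+b\,\Pi({\rm d}y)\big\}.
\]
Since $T\to x$ and $\tau\to x-a$ a.s., we also have $\eta(b+a,b+x)\to\int_a^xe^{-(x-y)}\diff y$. Consequently
\[
\lim_{b\to\infty}\lim_{\eps\downarrow0}\frac{r(b+a,b+x)}{b\eps}=\frac{\int_{(a,x]}e^y\,\Pi({\rm d}y)}{\int_a^xe^y\diff y}.
\]
Condition (b) passes to this limit. By Lemma \ref{lem:density}, $\Pi$ has a non-increasing density. \qed

\end{document}
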